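\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\title{Divergence-free Linearized Neural Networks without Potentials:\\
A Short Proof of the Integral Representation and Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\VFNS}{V_n^k}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Hdiv}[1]{H^{#1}_{\mathrm{div}}(\Omega)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorems of He, Liu and Tian on the representation and approximation of divergence-free Sobolev fields by linearized ReLU$^k$ networks. The existing proofs rest on the theory of regularized Poincar\'e operators and on the corresponding theorems for scalar networks. We use neither. An explicit extension writes the field as a superposition of transverse plane waves, and a one-dimensional identity turns this into the integral representation. The approximation rate then follows by duality from the fact that a Sobolev function with many zeros is small. Only textbook properties of Sobolev spaces are assumed.
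\end{abstract}

\section{Introduction}

The velocity of an incompressible fluid and the magnetic induction of electromagnetism both satisfy
\[
\nabla\cdot u=0,
\]
and numerical methods benefit from trial functions that obey this equation exactly~\cite{JLMNR}. Neural networks with this property can be obtained by differentiating an antisymmetric matrix of scalar networks~\cite{RLC}; see also~\cite{HWX}. For a single neuron with activation $\sigma_k(t)=t_+^k$, this produces the features
\begin{equation}\label{eq:features}
\Phi_{\theta,ij}(x)=\sigma_k'(\theta\cdot\tilde x)\,(w_je_i-w_ie_j),
\qquad \theta=(w,b)\in\Sp^d,\quad \tilde x=(x,1),\quad 1\le i<j\le d.
\end{equation}
He, Liu and Tian~\cite{HLT} identified the $L^2$ superpositions of these features and proved approximation rates when finitely many $\theta$ are fixed in advance. Their argument reduces both statements to earlier results, which carry the analysis. These results come from three lines of work.

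The first concerns \emph{stable potentials}. Costabel and McIntosh~\cite{CM} showed that the regularized Poincar\'e operators are pseudodifferential operators of order $-1$. It follows that a divergence-free $H^r$ field on a domain starlike with respect to a ball has an antisymmetric potential in $H^{r+1}$. In~\cite{HLT}, the scalar theory is applied to each entry of this potential.

The second concerns \emph{scalar integral representations}. Liu, Mao and Xu~\cite{LMX} characterized $H^{(d+2k+1)/2}(\Omega)$ by ReLU$^k$ integrals, using spherical harmonics in the manner of Bach~\cite{Bach}. Building on the Radon transform approach of~\cite{PN,MSX}, He and Tian~\cite{HT} gave a proof by elementary Fourier analysis. Their canonical density recovers a function up to a polynomial, which is represented separately. A later revision of~\cite{HLT} uses this result and still takes the potential from~\cite{CM}. That is the simplest previous proof of the divergence-free representation known to us.

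The third concerns \emph{approximation with fixed neurons}. Petrushev~\cite{Pet} treated product sets of directions and biases. Arbitrary well-distributed sets are treated in~\cite{LMX}, by expanding $\sigma_k$ in Legendre polynomials, constructing an approximant on the sphere, and transferring it to $\Omega$. The sampling argument in~\cite{HT} and in the revision of~\cite{HLT} avoids harmonic expansions. However, it concerns random parameters and one target at a time, so it does not give the deterministic theorem.

In this work we prove the two theorems of the original version of~\cite{HLT} directly. With $r_*=\frac{d+2k-1}{2}$, the first says that
\[
\Hdiv{r_*}=\Bigl\{\int_{\Sp^d}\sum_{i<j}\Phi_{\theta,ij}\,\psi_{ij}(\theta)\,d\theta\ :\ \psi_{ij}\in L^2(\Sp^d)\Bigr\},
\]
with equivalent norms; see Theorem~\ref{thm:rep}. The second says that the span $\VFNS$ of the features at $n$ quasi-uniform parameters satisfies
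\[
\inf_{u_n\in\VFNS}\|u-u_n\|_{H^s(\Omega)}\lesssim n^{-(r-s)/d}\|u\|_{H^r(\Omega)},
\qquad r\le r_*,\quad 0\le s\le\min\{k-1,r\};
\]
see Theorem~\ref{thm:rate}. Each of the three inputs above is replaced by a short argument.
\begin{enumerate}
\item \textbf{Extension.} We extend $u$ arbitrarily and carry the resulting divergence to infinity along cones that miss $\Omega$. The correction is given by Fourier multipliers, so a pointwise bound controls it in every Sobolev norm. No potential is needed.
\item \textbf{Synthesis.} In polar coordinates the extension is an integral of transverse plane waves. We cut off each wave profile before differentiating it $k$ times. This gives the density explicitly, with no polynomial remainder.
\item \textbf{Duality.} If a functional $g$ annihilates $\VFNS$, then $\theta\mapsto\langle g,\Phi_{\theta,ij}\rangle$ is a Sobolev function on $\Sp^d$ that vanishes at all the chosen parameters. It is therefore small, and the rate follows without constructing an approximant.
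\end{enumerate}

The individual tools are not new. Divergence-free extension is classical; see~\cite{KMPT}. Our multiplier is the conic right inverse of the divergence used by Oh and Tataru~\cite{OT}, a relative of Bogovski\u{\i}'s operator~\cite{Bog}; see~\cite{IMOT} for a general theory and Dur\'an~\cite{Duran} for elementary Fourier estimates of Bogovski\u{\i}'s operator. Lemmas~\ref{lem:L2} and~\ref{lem:synthesis} are streamlined forms of the Fourier slice computations in~\cite{MSX,HT}. Lemma~\ref{lem:zeros} is the zeros lemma of scattered data approximation~\cite{Duchon,NWW}, and a general duality framework for feature approximation appears in~\cite{CLW}. Our contribution is the proof assembled from these tools, and in particular the derivation of the fixed-neuron rate from the zeros lemma, which we have not seen elsewhere. All five lemmas below are proved in full.

Section~\ref{sec:prelim} contains a scalar estimate and the extension lemma. Section~\ref{sec:rep} proves the integral representation, and Section~\ref{sec:rates} proves the approximation rates and treats more general domains. Section~\ref{sec:conclusion} concludes.

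\section{Preliminary}\label{sec:prelim}

Throughout, $d\ge2$ and $k\ge1$ are integers and $r_*=k+\frac{d-1}{2}$. As in~\cite{HLT}, $\Omega\subset\R^d$ is a bounded Lipschitz domain that is starlike with respect to a ball: every segment joining a point of that ball to a point of $\Omega$ lies in $\Omega$. We write $\Hdiv{r}$ for the fields in $H^r(\Omega,\R^d)$ with zero distributional divergence. Fix an open ball $B=B(0,R)\supset\overline\Omega$. Implicit constants depend only on $d$, $k$, $\Omega$, $R$ and the Sobolev exponents. We allow complex coefficients; since the features are real, one may take real parts at the end.

Put $\hat f(\xi)=\int e^{-\ii x\cdot\xi}f(x)\,dx$ and $\jb{\xi}=(1+|\xi|^2)^{1/2}$, and let $\check F$ be the inverse transform. The norm $\|\cdot\|_{H^a}$ is taken over $\R^d$, and $H^a(\Omega)$ is the space of restrictions with the quotient norm. For $a\ge0$ this is equivalent to the Sobolev--Slobodeckij norm. Besides this equivalence we use Sobolev embedding, duality, multiplication by smooth cutoffs, and interpolation of the scales $H^a(\R^d)$ and $H^a(\Sp^d)$; see~\cite{McLean,Taylor}. In particular, if $f$ is supported in $\overline B$ and $\varphi$ ranges over a bounded subset of $C^\infty(\R^d)$, then inserting a cutoff gives, for each $a\in\R$,
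\begin{equation}\label{eq:low}
|\langle f,\varphi\rangle|\lesssim\|f\|_{H^a},
\qquad\text{and hence}\qquad
\sup_{|\xi|\le1}|\hat f(\xi)|\lesssim\|f\|_{H^a}.
\end{equation}

\subsection{Scalar neurons}

Write $\sigma=\sigma_k'$, so that $\sigma(t)=kt^{k-1}$ for $t>0$, $\sigma(t)=0$ for $t\le0$, and $\sigma^{(k)}=k!\,\delta$. Fix $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[-2R,2R]$. Since $(\chi\sigma)^{(k)}$ is a finite measure,
\begin{equation}\label{eq:decay}
|\widehat{\chi\sigma}(\tau)|\lesssim\jb{\tau}^{-k}.
\end{equation}
Away from its two poles we parametrize $\Sp^d$ by $(\omega,t)\in\Sp^{d-1}\times\R$:
\begin{equation}\label{eq:cyl}
\theta=\frac{(\omega,-t)}{\jb t},\qquad
d\theta=\jb t^{-d-1}\,dt\,d\omega,\qquad
\sigma(\theta\cdot\tilde x)=\jb t^{1-k}\sigma(\omega\cdot x-t).
\end{equation}
Testing a function against all neurons defines
\[
Sg(\theta)=\int\sigma(\theta\cdot\tilde x)\,g(x)\,dx,\qquad\theta\in\Sp^d.
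\]

\begin{lemma}[$L^2$ bound]\label{lem:L2}
For $g\in C_c^\infty(B)$ we have $\|Sg\|_{L^2(\Sp^d)}\lesssim\|g\|_{H^{-r_*}}$.
\end{lemma}

\begin{proof}
If $|b|\ge R|w|$, then $\sigma(\theta\cdot\tilde x)$ agrees on $B$ with a polynomial with bounded coefficients, and $|Sg(\theta)|\lesssim\|g\|_{H^{-r_*}}$ by~\eqref{eq:low}. Otherwise $|t|<R$ in~\eqref{eq:cyl}, and
\[
Sg(\theta)=\jb t^{1-k}\int(\chi\sigma)(\omega\cdot x-t)\,g(x)\,dx.
\]
As a function of $t\in\R$, the integral has Fourier transform $\widehat{\chi\sigma}(-\tau)\hat g(\tau\omega)$. Plancherel's theorem and~\eqref{eq:decay} give
\[
\int_{|b|<R|w|}|Sg|^2\,d\theta
\lesssim\int_{\Sp^{d-1}}\int_\R\jb\tau^{-2k}|\hat g(\tau\omega)|^2\,d\tau\,d\omega
=2\int_{\R^d}|\xi|^{1-d}\jb\xi^{-2k}|\hat g(\xi)|^2\,d\xi.
\]
For $|\xi|>1$ the weight is comparable to $\jb\xi^{-2r_*}$. On $|\xi|\le1$ it is integrable, and~\eqref{eq:low} applies.
\end{proof}

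\subsection{Divergence-free vector fields via transverse Fourier transforms}

Call $F:\R^d\to\mathbb C^d$ \emph{transverse} if $\xi\cdot F(\xi)=0$ almost everywhere, and put
\[
[F]_r^2=\int_{\R^d}|F(\xi)|^2\,|\xi|^{d-1}\jb\xi^{2r-d+1}\,d\xi.
\]
For $|\xi|\ge1$ this weight is comparable to the $H^r$ weight $\jb\xi^{2r}$.

\begin{lemma}[Transverse extension]\label{lem:extension}
Let $r\ge0$ and $u\in\Hdiv r$. There is a transverse $F$ with $\check F=u$ in $\Omega$ and $[F]_r\lesssim\|u\|_{H^r(\Omega)}$.
\end{lemma}

\begin{proof}
Extend $u$ componentwise to a field $U$ supported in $B$ with $\|U\|_{H^r}\lesssim\|u\|_{H^r(\Omega)}$. Then $\nabla\cdot U$ is supported in $\overline B\setminus\Omega$. Let $\Omega$ be starlike with respect to $B(x_0,2\varepsilon)$, and cover $\overline B\setminus\Omega$ by finitely many balls $B(z_m,\varepsilon)$. A fixed smooth partition of unity gives
\[
\nabla\cdot U=\sum_m q_m,\qquad
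\supp q_m\subset B(z_m,\varepsilon)\cap(\overline B\setminus\Omega),\qquad
\|q_m\|_{H^{r-1}}\lesssim\|u\|_{H^r(\Omega)}.
\]
Choose $\rho_m\in C_c^\infty(B(z_m-x_0,\varepsilon))$ with integral $1$. If $x\in\supp q_m$, $y\in\supp\rho_m$ and $t\ge0$, then $x+ty\notin\Omega$. Indeed, the segment from $x-y\in B(x_0,2\varepsilon)$ to $x+ty$ contains the point $x\notin\Omega$. Hence, for each $L>0$, the distribution
\begin{equation}\label{eq:transport}
\int_0^L\!\!\int_{\R^d}y\,\rho_m(y)\,q_m(\cdot-ty)\,dy\,dt
\end{equation}
vanishes in $\Omega$. Its Fourier transform is $\hat q_m(\xi)\int_0^L\ii(\nabla\hat\rho_m)(t\xi)\,dt$. For $\xi\ne0$ define
\[
K_m(\xi)=\int_0^\infty\ii(\nabla\hat\rho_m)(t\xi)\,dt.
\]
Since $\hat\rho_m$ is a Schwartz function with $\hat\rho_m(0)=1$,
\begin{equation}\label{eq:K}
|K_m(\xi)|\le\int_0^\infty|(\nabla\hat\rho_m)(t\xi)|\,dt\lesssim\frac1{|\xi|},
\qquad
\ii\xi\cdot K_m(\xi)=-\int_0^\infty\frac{d}{dt}\hat\rho_m(t\xi)\,dt=1.
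\end{equation}
As $d\ge2$, the function $|\xi|^{-1}$ is locally integrable. By dominated convergence, \eqref{eq:transport} tends in $\mathcal S'$ to the inverse transform of $K_m\hat q_m$ as $L\to\infty$. This limit therefore vanishes in $\Omega$ too. Set
\[
F=\hat U-\sum_mK_m\hat q_m.
\]
Then $\check F=u$ in $\Omega$, and $\ii\xi\cdot F=\ii\xi\cdot\hat U-\sum_m\hat q_m=0$. Moreover $|F|\lesssim|\hat U|+|\xi|^{-1}\sum_m|\hat q_m|$. So the region $|\xi|>1$ contributes at most a constant times $\|U\|_{H^r}^2+\sum_m\|q_m\|_{H^{r-1}}^2$ to $[F]_r^2$. On $|\xi|\le1$ the integrand is $\lesssim|\xi|^{d-3}\|u\|_{H^r(\Omega)}^2$ by~\eqref{eq:low}, and $|\xi|^{d-3}$ is integrable there.
\end{proof}

\section{Integral Representation via Transverse Plane Waves}\label{sec:rep}

For a family $\psi=(\psi_{ij})_{i<j}$ in $L^2(\Sp^d)$, write
\[
T\psi(x)=\int_{\Sp^d}\sum_{i<j}\Phi_{\theta,ij}(x)\,\psi_{ij}(\theta)\,d\theta,
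\qquad
\|\psi\|^2=\sum_{i<j}\|\psi_{ij}\|_{L^2(\Sp^d)}^2.
\]

\begin{theorem}[Integral representation, Theorem 3.1 of~\cite{HLT}]\label{thm:rep}
The restrictions to $\Omega$ of the fields $T\psi$ are exactly the elements of $\Hdiv{r_*}$. For each such field $u$,
\[
\|u\|_{H^{r_*}(\Omega)}\simeq\inf\{\|\psi\|:\ T\psi=u\text{ in }\Omega\}.
\]
\end{theorem}

The density is supplied by the following lemma, which is used again in Section~\ref{sec:rates}.

\begin{lemma}[Synthesis]\label{lem:synthesis}
If $F$ is transverse and $[F]_{r_*}<\infty$, then $\check F=T\psi$ in $B$ for some $\psi$ with $\|\psi\|\lesssim[F]_{r_*}$.
\end{lemma}

\begin{proof}
The weight in $[F]_{r_*}^2$ is $|\xi|^{d-1}\jb\xi^{2k}$. Its reciprocal is integrable, so $F\in L^1$. In polar coordinates,
\[
\check F(x)=\int_{\Sp^{d-1}}f_\omega(\omega\cdot x)\,d\omega,
\qquad
f_\omega(t)=(2\pi)^{-d}\int_0^\infty e^{\ii\tau t}F(\tau\omega)\,\tau^{d-1}\,d\tau.
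\]
Here $\omega\cdot f_\omega=0$ for almost every $\omega$, and $\int\|f_\omega\|_{H^k(\R)}^2\,d\omega\simeq[F]_{r_*}^2$ by Plancherel's theorem. Put
\[
A(\omega,t)=\frac1{k!}(\chi f_\omega)^{(k)}(t).
\]
Then $\|A\|_{L^2}\lesssim[F]_{r_*}$, and $A$ vanishes for $t\notin\supp\chi$. Since $\sigma^{(k)}=k!\,\delta$, we have $\sigma*A(\omega,\cdot)=\chi f_\omega$. Thus
\[
\check F(x)=\int_{\Sp^{d-1}}\int_\R\sigma(\omega\cdot x-t)\,A(\omega,t)\,dt\,d\omega,\qquad x\in B.
\]
Because $\omega\cdot A=0$ and $|\omega|=1$,
\[
A=\sum_{i<j}(A_i\omega_j-A_j\omega_i)(\omega_je_i-\omega_ie_j).
\]
By~\eqref{eq:features} and~\eqref{eq:cyl}, the densities $\psi_{ij}(\theta)=\jb t^{d+k+1}(A_i\omega_j-A_j\omega_i)$ satisfy $T\psi=\check F$ in $B$. Finally $\|\psi\|\lesssim\|A\|_{L^2}$, since $t$ is bounded on the support of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
If $u\in\Hdiv{r_*}$, Lemmas~\ref{lem:extension} and~\ref{lem:synthesis} give $u=T\psi$ in $\Omega$ with $\|\psi\|\lesssim\|u\|_{H^{r_*}(\Omega)}$.

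Conversely, let $\psi$ be arbitrary. The features are divergence-free and uniformly bounded on $B$, so $T\psi$ is divergence-free. For $g\in C_c^\infty(B)^d$, Fubini's theorem gives
\begin{equation}\label{eq:adjoint}
\langle g,T\psi\rangle=\sum_{i<j}\int_{\Sp^d}G_{ij}\,\psi_{ij}\,d\theta,
\qquad
G_{ij}(\theta):=\langle g,\Phi_{\theta,ij}\rangle=w_j\,Sg_i(\theta)-w_i\,Sg_j(\theta).
\end{equation}
Hence $|\langle g,T\psi\rangle|\lesssim\|g\|_{H^{-r_*}}\|\psi\|$ by Lemma~\ref{lem:L2}. By the Hahn--Banach theorem, $T\psi$ agrees in $B$ with a field in $H^{r_*}(\R^d)$ of norm $\lesssim\|\psi\|$.
\end{proof}

\section{Finite Neuron Spaces and Error Rates by Duality}\label{sec:rates}

\subsection{The discrete spaces}

\begin{definition}[Divergence-free finite neuron space~\cite{HLT}]
For $\Theta=\{\theta_1,\dots,\theta_n\}\subset\Sp^d$, let
\[
\VFNS=\operatorname{span}\{\Phi_{\theta,ij}:\ \theta\in\Theta,\ i<j\},
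\qquad
h=\max_{\theta\in\Sp^d}\dist(\theta,\Theta),
\]
where the distance is geodesic. Quasi-uniform sets satisfy $h\lesssim n^{-1/d}$, and we use no other property of them.
\end{definition}

\subsection{Convergence analysis}

\begin{theorem}[Approximation rates]\label{thm:rate}
Let $0\le s\le r\le r_*$ and $s<k-\frac12$. For every nonempty finite $\Theta\subset\Sp^d$ and every $u\in\Hdiv r$,
\[
\inf_{u_n\in\VFNS}\|u-u_n\|_{H^s(\Omega)}\lesssim h^{r-s}\|u\|_{H^r(\Omega)}.
\]
\end{theorem}

Taking $\Theta$ quasi-uniform and $s\le k-1$ gives Theorem 4.2 of~\cite{HLT}. The proof uses two lemmas. The first trades derivatives in $\theta$ for derivatives in $x$.

\begin{lemma}[Regularity in the parameter]\label{lem:regularity}
For real $a\ge0$ and $g\in C_c^\infty(B)$ we have $\|Sg\|_{H^a(\Sp^d)}\lesssim\|g\|_{H^{a-r_*}}$.
\end{lemma}

\begin{proof}
Let $D_p=\partial_{x_p}$ for $p\le d$ and $D_{d+1}=k-1-x\cdot\nabla_x$. The chain rule and Euler's identity $t\sigma'(t)=(k-1)\sigma(t)$ give
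\[
D_p\,\sigma(\theta\cdot\tilde x)=\theta_p\,\sigma'(\theta\cdot\tilde x),\qquad 1\le p\le d+1,
\]
where $\theta_p$ now denotes the $p$th coordinate of $\theta$. So the rotation fields $X_{pq}=\theta_p\partial_{\theta_q}-\theta_q\partial_{\theta_p}$ satisfy
\[
X_{pq}\,\sigma(\theta\cdot\tilde x)=(\tilde x_qD_p-\tilde x_pD_q)\,\sigma(\theta\cdot\tilde x).
\]
These are identities of distributions on $\Sp^d\times\R^d$. They hold also for $k=1$, when $\sigma'=\delta$, because $\nabla_x(\theta\cdot\tilde x)=w\neq0$ wherever $\theta\cdot\tilde x=0$. Integrating by parts in $x$ gives
\[
X_{pq}Sg=S(P_{pq}g),
\]
where $P_{pq}$ is a first-order differential operator with polynomial coefficients. The fields $X_{pq}$ span every tangent space of $\Sp^d$. Iterating the last identity and applying Lemma~\ref{lem:L2} therefore proves the claim for integers $a$, on $B$ and equally on $2B$. For real $a$, interpolate the operator $g\mapsto S(\zeta g)$, where $\zeta\in C_c^\infty(2B)$ equals $1$ on $B$.
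\end{proof}

\begin{lemma}[Scattered zeros, cf.~\cite{Duchon,NWW}]\label{lem:zeros}
If $a>d/2$ and $G\in H^a(\Sp^d)$ vanishes on $\Theta$, then $\|G\|_{L^2(\Sp^d)}\lesssim h^a\|G\|_{H^a(\Sp^d)}$.
\end{lemma}

\begin{proof}
First let $f\in H^a(\R^d)$, and suppose every point of $\R^d$ is within distance $\eta$ of a zero of $f$. We claim that
\begin{equation}\label{eq:zeros}
\|f\|_{L^2}\lesssim\eta^a\,\bigl\||\xi|^a\hat f\bigr\|_{L^2}.
\end{equation}
The claim is invariant under dilations, so it suffices to prove it for one value of $\eta\le1$. Fix $0<\beta<\min\{1,a-d/2\}$. For each cube $Q$ of the unit grid, with concentric triple $3Q$, the embedding $H^a(3Q)\subset C^{0,\beta}(3Q)$ gives $\sup_Q|f|\lesssim\eta^\beta\|f\|_{H^a(3Q)}$. Square and sum over $Q$, using Sobolev--Slobodeckij norms and the bounded overlap of the cubes $3Q$. This gives
\[
\|f\|_{L^2}\le C\eta^\beta\Bigl(\|f\|_{L^2}+\bigl\||\xi|^a\hat f\bigr\|_{L^2}\Bigr).
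\]
Choosing $\eta$ with $C\eta^\beta\le\frac12$ proves~\eqref{eq:zeros}.

On the sphere we may assume that $h$ is small, since otherwise the estimate is trivial. Split $G$ by a fixed smooth partition of unity subordinate to finitely many charts, and extend each piece by zero to $\R^d$. A point in the support of a piece is within $O(h)$ of a zero, and any other point is itself a zero. Apply~\eqref{eq:zeros} to each piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $a=r_*-s$, so that $a>d/2$. We first show that, for every $\psi$,
\begin{equation}\label{eq:critical}
\inf_{v\in\VFNS}\|T\psi-v\|_{H^s(\Omega)}\lesssim h^a\|\psi\|.
\end{equation}
The left side is the value at $T\psi$ of a functional on $H^s(\Omega)^d$ that has norm at most $1$ and annihilates $\VFNS$. Composed with restriction to $\Omega$, this functional is a field $g\in H^{-s}(\R^d)^d$ supported in $\overline\Omega$, with $\|g\|_{H^{-s}}\le1$.

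Identity~\eqref{eq:adjoint} and Lemma~\ref{lem:regularity} extend to this $g$ by mollification. Indeed, the mollifications eventually lie in $C_c^\infty(B)^d$ and converge to $g$ in $H^{-s}$. Their functions $G_{ij}$ converge in $H^a(\Sp^d)\subset C(\Sp^d)$ by Lemma~\ref{lem:regularity}. Their pairings with $T\psi$ and with each $\Phi_{\theta,ij}$ converge because these fields lie in $H^s(B)^d$; for $\Phi_{\theta,ij}$ this follows from~\eqref{eq:decay} and $s<k-\frac12$.

Thus $G_{ij}(\theta)=\langle g,\Phi_{\theta,ij}\rangle$ is continuous, vanishes on $\Theta$, and has $\|G_{ij}\|_{H^a(\Sp^d)}\lesssim1$. Lemma~\ref{lem:zeros} gives $\|G_{ij}\|_{L^2(\Sp^d)}\lesssim h^a$. By~\eqref{eq:adjoint}, $|\langle g,T\psi\rangle|\lesssim h^a\|\psi\|$, which is~\eqref{eq:critical}.

Now let $u\in\Hdiv r$ and take $F$ from Lemma~\ref{lem:extension}. Let $F_0=F\,\mathbf 1_{\{|\xi|\le\pi/h\}}$ and $F_1=F-F_0$. Since $\pi/h\ge1$ and $s\le r\le r_*$,
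\[
[F_0]_{r_*}\lesssim h^{r-r_*}[F]_r,
\qquad
\|\check F_1\|_{H^s}\lesssim h^{r-s}[F]_r.
\]
The function $F_0$ is transverse, so Lemma~\ref{lem:synthesis} gives $u=T\psi+\check F_1$ in $\Omega$ with $\|\psi\|\lesssim h^{r-r_*}[F]_r$. By~\eqref{eq:critical},
\[
\inf_{u_n\in\VFNS}\|u-u_n\|_{H^s(\Omega)}
\lesssim\bigl(h^{r_*-s}h^{r-r_*}+h^{r-s}\bigr)[F]_r
\lesssim h^{r-s}\|u\|_{H^r(\Omega)}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} is slightly stronger than its counterpart in~\cite{HLT}: the parameters need not be separated, and $k-1<s<k-\frac12$ is allowed. Both points have scalar precedents, in~\cite{LMX} and~\cite{LMX2} respectively.
\end{remark}

\begin{remark}[Domains without cavities]
The revision of~\cite{HLT} allows Lipschitz domains without enclosed cavities. Our proof also works for every bounded Lipschitz domain with $\R^d\setminus\overline\Omega$ connected. Starlikeness entered only in Lemma~\ref{lem:extension}, and there it suffices to bend the cones, as in~\cite{ADM,IMOT}.

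For each $z\notin\Omega$ there are $\varepsilon>0$ and a unit-speed path $\gamma:[0,\infty)\to\R^d$ with $\gamma(0)=0$ such that
\[
x+\gamma(t)+ty\notin\Omega\qquad\text{for }x\in B(z,\varepsilon)\setminus\Omega,\quad|y|<\varepsilon,\quad t\ge0.
\]
On a short interval $[0,t_0]$, take $\gamma(t)=te$, where $e$ is the outward vertical direction of a Lipschitz chart at $z$, or any direction if $z\notin\overline\Omega$. Then continue $z+\gamma$ through $\R^d\setminus\overline\Omega$ along a polygonal path ending in a ray. We have $\dist(z+\gamma(t),\Omega)\ge c(1+t)$ for $t\ge t_0$ and some $c>0$, so any sufficiently small $\varepsilon$ works.

Cover $\overline B\setminus\Omega$ by finitely many such balls $B(z,\varepsilon)$, and for each take $\rho\in C_c^\infty(B(0,\varepsilon))$ with integral $1$. Replace the integrand of~\eqref{eq:transport} by $(\gamma'(t)+y)\rho(y)\,q_m(\cdot-\gamma(t)-ty)$. The multiplier becomes
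\[
K(\xi)=\int_0^\infty e^{-\ii\gamma(t)\cdot\xi}\bigl(\gamma'(t)\hat\rho(t\xi)+\ii(\nabla\hat\rho)(t\xi)\bigr)\,dt.
\]
The integral of the absolute value is again $O(|\xi|^{-1})$, and $\ii\xi\cdot K=-\int_0^\infty\frac{d}{dt}\bigl(e^{-\ii\gamma(t)\cdot\xi}\hat\rho(t\xi)\bigr)\,dt=1$. These are the two properties in~\eqref{eq:K}, and the rest of the proof is unchanged.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The divergence constraint is the pointwise condition $\xi\cdot F(\xi)=0$ on the Fourier side. Once a field has an extension satisfying it, the constraint survives polar decomposition, differentiation of profiles and frequency truncation, and the integral representation follows from Plancherel's theorem. The same $L^2$ estimate that bounds the integral operator gives regularity in the neuron parameter, and the zeros lemma turns this regularity into the approximation rate. Pseudodifferential operators, spherical harmonics, quadrature rules and random sampling are not needed for either theorem.

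\end{document}
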